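\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\eps}{\varepsilon}

\title{Spherical Convex Hull Separation:\\
Sharp Bounds for the Iterates of Entropic Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ unit vectors, the spherical convex hull problem asks for a
convex combination of norm at most $\eps$ or a direction that strictly
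separates the vectors from the origin. Kalantari derived an
$O(\sqrt{\log n}/\eps)$ iteration bound for entropic Nesterov
acceleration when the origin lies in the hull, and noted that the bound
does not cover separation. We prove that, when the iterates are tested
as separators, $O((\log n)^{1/3}\eps^{-4/3})$ iterations suffice on
every input. We then construct inputs in $\mathbb R^4$ that require this
order of iterations, for small $\eps$ and
$\eps^{-C}\leq n\leq\exp(\eps^{-2})$. The lower bound persists if step
$k$ tests every convex combination of the iterates with indices between
$\theta k$ and $k$. Here $\theta\in(0,1)$ is arbitrary but fixed, and
the constants, including $C$, depend on it. For the common variant that
replaces the $\ell_1$ gradient step by averaging, the sharp order under
the same tests and hypotheses is $\sqrt{\log n}/\eps^2$, which is worse
than the bound for the unaccelerated Spherical Triangle Algorithm. In
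contrast, a standard argument gives the accelerated order for the
weighted sum of the entire history. Finally, we show that the bound of
$\lceil\sqrt{2\log n}/\eps\rceil$ weighted-pivot updates for Kalantari's
hybrid is asymptotically exact, including its constant, when
$\log(1/\eps)\ll\log n\ll\eps^{-2}$ and the dimension may grow.
\end{abstract}

\section{Introduction}
Consider unit vectors $v_1,\ldots,v_n\in\mathbb R^m$, $n\geq2$, forming
a set $S$ and the columns of a matrix $V$. Denote the probability
simplex by $\Delta_n$, the minimum-norm point of $\conv(S)$ by $p_*$,
and its Euclidean norm by $d_*$. For $0<\eps<1$, the task is to find
either a point $p=Vx$, $x\in\Delta_n$, with $\norm p\leq\eps$, or a
\emph{strict separator}, that is, a vector whose inner product with
every $v_i$ is positive. The two answers are linked by the Frank--Wolfe
gap
\[
 \gap(p)=\norm p^2-\min_i v_i^Tp,\qquad p\in\conv(S).
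\]
If $\gap(p)\leq\eps^2$, then either $\norm p\leq\eps$ or $p$ is itself a
strict separator.

Kalantari \cite{Kalantari2026} compares five methods for this task. The
Spherical Triangle Algorithm (STA) tests its current point as a
separator and needs $\Theta(\eps^{-2})$ iterations in the worst case.
The Nemirovski weighted-pivot method (NWP), and a hybrid built on it,
need $O(\sqrt{\log n}/\eps)$ iterations on all inputs. Entropic Nesterov
acceleration is the only one of the five whose guarantee is restricted
to inputs with $0\in\conv(S)$. Its implementation also tests candidate
directions for separation, and \cite[Section~5.2]{Kalantari2026} points
out that the analysis gives no accelerated bound for these tests. The
candidates are not listed there.

We determine how far the guarantee extends to general inputs. The answer
depends on the directions tested. For the iterates, the exponent of
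$1/\eps$ is exactly $4/3$. Theorem~\ref{thm:upper} gives the bound
$\lceil25(\log n)^{1/3}\eps^{-4/3}\rceil$ on all inputs.
Theorem~\ref{thm:lower} matches it up to a constant factor in dimension
four, for small $\eps$ and $\eps^{-C}\leq n\leq\exp(\eps^{-2})$. On
these inputs it does not help to search the convex hull of the latest
$99$ percent of the iterates, or of any other fixed fraction below one.
The same construction gives the sharp order $\sqrt{\log n}/\eps^2$ for
the averaging variant of the method, although the two variants have the
same guarantee for the objective value. A second and simpler example
shows that the update bound for NWP and the hybrid cannot be improved
even by a constant factor (Theorem~\ref{thm:hybrid}).

\paragraph{Relation to established results.}
The method is due to Nesterov \cite{Nesterov2005}; for the averaging
variant see \cite{AuslenderTeboulle2006,Tseng2008}. Recovering a dual
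solution from the weighted sum of the whole history is part of
Nesterov's framework. Ji, Srebro, and Telgarsky \cite{JST2021} apply the
averaging variant, with slightly different weights, to the present
objective. They show that this sum separates after
$O(\sqrt{\log n}/d_*)$ steps. Proposition~\ref{prop:sum} records this
known principle for comparison.

In Euclidean geometry, Monteiro and Svaiter \cite{MonteiroSvaiter2013}
obtain an $O(N^{-3/2})$ bound on the smallest gradient mapping in $N$
accelerated iterations by shortening the step; see also Kim and Fessler
\cite{KimFessler2018}. Du \cite{Du2026} determines the sharp
queried-gradient rate of the unconstrained Euclidean fast gradient
method over general smooth convex functions. Our upper bound shares the
idea of summing weighted squares of step lengths. It concerns the
unshortened $\ell_1$ step, for which the usual estimate has no spare
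multiple of these squares, and we recover them from the quadratic form
of the objective. The Euclidean lower bounds do not apply here, since
the objective must be a quadratic on the simplex with unit columns.
Oracle lower bounds for deterministic methods using products with $V$
and $V^T$ \cite{KornowskiShamir2025} have an exponent below one, so they
do not detect the loss either.

\paragraph{Work model and organization.}
We count iterations in exact arithmetic. The lower bounds concern the
specified methods and tests, not all algorithms for the problem.
Section~\ref{sec:method} states the updates, Section~\ref{sec:upper}
proves the upper bounds, and Section~\ref{sec:lower} constructs the slow
inputs. Section~\ref{sec:hybrid} treats NWP and the hybrid, and
Section~\ref{sec:conclusions} compares the guarantees.
Appendix~\ref{app:estimate} proves the basic estimate. We write
$L=\log n$.

\section{Entropic acceleration: updates and candidate directions}
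\label{sec:method}
\subsection{Algorithm}
Let $f(x)=\frac12\norm{Vx}^2$, $\omega_k=(k+1)/2$, and
$A_k=(k+1)(k+2)/4$, so that $A_k=A_{k-1}+\omega_k$ and
$\omega_k^2\leq A_k$. Capital letters denote images of simplex iterates:
$X_k=Vx_k$, $Y_k=Vy_k$, $Z_k=Vz_k$. Start with
$y_{-1}=z_{-1}=\mathbf1/n$ and $W_{-1}=0$. For $k\geq0$ put
\begin{equation}\label{eq:method}
 x_k=\frac{A_{k-1}y_{k-1}+\omega_kz_{k-1}}{A_k},\qquad
 W_k=W_{k-1}+\omega_kX_k,\qquad
 (z_k)_i=\frac{e^{-v_i^TW_k}}{\sum_je^{-v_j^TW_k}}.
\end{equation}
With $g_k=V^TX_k$, the \emph{transfer update} is
\begin{equation}\label{eq:transfer}
 y_k\in\argmin_{y\in\Delta_n}
 \bigl\{g_k^T(y-x_k)+\tfrac12\norm{y-x_k}_1^2\bigr\}.
\end{equation}
Equations \eqref{eq:method} and \eqref{eq:transfer} are exactly the
method of \cite[Section~5.1]{Kalantari2026}. The \emph{averaging update}
replaces \eqref{eq:transfer} by
\begin{equation}\label{eq:averaging}
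 y_k=(A_{k-1}y_{k-1}+\omega_kz_k)/A_k.
\end{equation}
In both cases \eqref{eq:method} gives
\begin{equation}\label{eq:momentum}
 (\omega_k+\tfrac12)X_k=\omega_{k-1}Y_{k-1}+Z_{k-1}.
\end{equation}

For $\theta\in(0,1)$, define the \emph{recent hull}
\[
 \mathcal C_k(\theta)=\conv\{X_i,Y_i,Z_i:\ \theta k\leq i\leq k\}.
\]
It contains the current iterates and the point of $[Y_k,Z_k]$ nearest
the origin, which is the refined output of \cite{Kalantari2026}. Our
upper bounds test only $Y_k$. Our lower bounds allow every point of
$\mathcal C_k(\theta)$ to be tested.

\subsection{The basic estimate}
A tilde denotes displacement from $p_*$, as in
$\widetilde X_k=X_k-p_*$. Optimality of $p_*$ gives
$p_*^T(p-p_*)\geq0$ for $p\in\conv(S)$. With
$\KL(x,z)=\sum_ix_i\log(x_i/z_i)$, put
\[
 \Gamma_k=A_k\bigl(f(x_k)-f(y_k)\bigr),\qquad
 \Lambda_k=\omega_kX_k^T(Z_{k-1}-Z_k)-\KL(z_k,z_{k-1}).
\]
The next lemma is Nesterov's estimate with its nonnegative remainders
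retained. It is proved in Appendix~\ref{app:estimate}.

\begin{lemma}[Estimate with remainders]\label{lem:estimate}
For either update, $\Gamma_k\geq\Lambda_k$ for all $k\geq0$. For every
$N\geq0$,
\begin{gather}
 A_N\norm{\widetilde Y_N}^2+\sum_{k=0}^N\Bigl[2(\Gamma_k-\Lambda_k)
 +A_{k-1}\norm{X_k-Y_{k-1}}^2+\omega_k\norm{\widetilde X_k}^2\Bigr]
 \leq2L,\label{eq:energy}\\
 W_N^T\widetilde Z_N\leq L,\qquad
 \min_iv_i^TW_N\geq\tfrac12A_N\norm{Y_N}^2-L.\label{eq:dual}
\end{gather}
\end{lemma}

\begin{proposition}[The accumulated direction]\label{prop:sum}
For either update and any input, if $k+1\geq\sqrt{8L}/\eps$, then
$\norm{Y_k}\leq\eps$ or $W_k$ is a strict separator.
\end{proposition}
\begin{proof}
Use $A_k>2L/\eps^2$ in the second inequality of \eqref{eq:dual}.
\end{proof}

\section{Separation by the iterates: unconditional upper bounds}
\label{sec:upper}
We first compare the gap with the length of a transfer step, and then
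bound a weighted sum of the squared lengths.

\begin{lemma}[One transfer step]\label{lem:step}
For the transfer update, $D_k=\norm{y_k-x_k}_1$ satisfies
\[
 D_k^2\leq g_k^T(x_k-y_k),\qquad
 \Gamma_k\geq\tfrac12A_kD_k^2,\qquad \gap(Y_k)\leq4D_k.
\]
\end{lemma}
\begin{proof}
The function $s\mapsto sg_k^T(y_k-x_k)+s^2D_k^2/2$ is minimized over
$[0,1]$ at $s=1$. This gives the first inequality. The second follows by
expanding $f$ at $x_k$ and using $\norm{Y_k-X_k}\leq D_k$.

Moving $y_k$ a fraction $s$ of the way to the $i$th vertex of $\Delta_n$
increases its $\ell_1$ distance from $x_k$ by at most $2s$. Optimality
therefore gives $X_k^T(Y_k-v_i)\leq2D_k$. Adding
$(Y_k-X_k)^T(Y_k-v_i)\leq2D_k$ proves the last inequality.
\end{proof}

\begin{lemma}[The exponential iterates]\label{lem:z}
For either update,
\[
 \sum_{k\geq-1}\norm{\widetilde Z_k}^2\leq4L,\qquad
 \sum_{k\geq-1}p_*^T\widetilde Z_k\leq11L.
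\]
\end{lemma}
\begin{proof}
For $k\geq1$ we have $A_{k-1}(X_k-Y_{k-1})=\omega_k(Z_{k-1}-X_k)$,
$\omega_k^2\geq A_{k-1}$, and $\omega_k\geq1$. Hence
\[
 A_{k-1}\norm{X_k-Y_{k-1}}^2+\omega_k\norm{\widetilde X_k}^2
 \geq\norm{Z_{k-1}-X_k}^2+\norm{\widetilde X_k}^2
 \geq\tfrac12\norm{\widetilde Z_{k-1}}^2.
\]
For $k=0$ the two outer expressions are equal, because $X_0=Z_{-1}$.
Now \eqref{eq:energy} gives the first bound.

By \eqref{eq:energy} and Cauchy--Schwarz,
$\norm{W_k-A_kp_*}\leq\sqrt{2LA_k}$. Thus, for $k\geq0$,
\eqref{eq:dual} yields
\[
 0\leq p_*^T\widetilde Z_k
 \leq\frac L{A_k}+\sqrt{\frac{2L}{A_k}}\,\norm{\widetilde Z_k}
 \leq\frac{2L}{A_k}+\frac12\norm{\widetilde Z_k}^2.
\]
Since $\sum_{k\geq0}1/A_k=4$, these terms sum to at most $10L$. The term
with $k=-1$ is at most $d_*(1-d_*)\leq1/4\leq L$.
\end{proof}

\begin{lemma}[Total transfer]\label{lem:total}
For the transfer update, $\sum_{k\geq0}A_kD_k^2\leq81L$.
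\end{lemma}
\begin{proof}
Fix $N$ and put $\Sigma=\sum_{k=0}^NA_kD_k^2$. Discard the relative
entropy in $\Lambda_k$ and sum by parts, omitting terms with the factor
$\omega_{-1}=0$:
\begin{equation}\label{eq:parts}
 \sum_{k=0}^N\Lambda_k\leq
 \sum_{k=0}^N\widetilde Z_{k-1}^T(\omega_kX_k-\omega_{k-1}X_{k-1})
 -\omega_NX_N^T\widetilde Z_N.
\end{equation}
By \eqref{eq:momentum},
\[
 \omega_kX_k-\omega_{k-1}X_{k-1}
 =\omega_{k-1}(Y_{k-1}-X_{k-1})+\widetilde Z_{k-1}
 -\tfrac12\widetilde X_k+\tfrac12p_*.
\]
We have $\sum_{k=0}^N\omega_k^2\norm{Y_k-X_k}^2\leq\Sigma$, and
\eqref{eq:energy} gives $\sum_k\norm{\widetilde X_k}^2\leq4L$. By
Lemma~\ref{lem:z} and Cauchy--Schwarz, the four terms contribute at most
$2\sqrt{L\Sigma}$, $4L$, $2L$, and $11L/2$ to \eqref{eq:parts}.

For the last term of \eqref{eq:parts}, equations \eqref{eq:momentum}
and \eqref{eq:energy} give
\[
 \omega_N\norm{\widetilde X_N}
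 \leq\omega_{N-1}\norm{\widetilde Y_{N-1}}+\norm{\widetilde Z_{N-1}}
 \leq(\sqrt2+2)\sqrt L.
\]
Since $p_*^T\widetilde Z_N\geq0$, that term is at most
$\omega_N\norm{\widetilde X_N}\norm{\widetilde Z_N}\leq7L$.
Lemma~\ref{lem:step} and \eqref{eq:energy} now imply
\[
 \tfrac12\Sigma\leq\sum_{k=0}^N\Gamma_k
 \leq L+\sum_{k=0}^N\Lambda_k\leq20L+2\sqrt{L\Sigma}.
\]
Therefore $\sqrt{\Sigma/L}\leq2+\sqrt{44}<9$.
\end{proof}

\begin{theorem}[Approximation or separation by an iterate]
\label{thm:upper}
On every input and for every $N\geq1$,
\[
 \min_{0\leq k<N}\gap(Y_k)\leq
 \begin{cases}
 125\sqrt{\log n}\,/N^{3/2}&\text{for the transfer update},\\
 9\sqrt{\log n}\,/N&\text{for the averaging update}.
 \end{cases}
\]
Consequently, some $Y_k$ has norm at most $\eps$ or is a strict
separator within $\lceil25(\log n)^{1/3}\eps^{-4/3}\rceil$ iterations in
the first case, and within $\lceil9\sqrt{\log n}/\eps^2\rceil$
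iterations in the second.
\end{theorem}
\begin{proof}
For the transfer update, Lemmas~\ref{lem:step} and~\ref{lem:total} give
$\sum_kA_k\gap(Y_k)^2\leq1296L$. Use $\sum_{k<N}A_k\geq N^3/12$ and
$12\cdot1296<125^2$. For the averaging update,
\[
 Y_k^T(Y_k-v_i)=\widetilde Y_k^T(Y_k-v_i)+p_*^T\widetilde Y_k
 +p_*^T(p_*-v_i)\leq3\norm{\widetilde Y_k},
\]
and \eqref{eq:energy} gives
$\norm{\widetilde Y_k}\leq2\sqrt{2L}/(k+1)$. The stated iteration counts
make the gap bounds at most $\eps^2$.
\end{proof}

\section{A slow trajectory in dimension four}
\label{sec:lower}
Both bounds of Theorem~\ref{thm:upper} are attained up to constant
factors.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
For every $\theta\in(0,1)$ there are $c,C,\eps_0>0$ with the following
property. Let $0<\eps\leq\eps_0$ and $n\geq\eps^{-C}$, and consider
either
\begin{enumerate}[label=\textup{(\alph*)}]
\item the transfer update, with $\log n\leq\eps^{-2}$ and
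      $N=\lfloor c(\log n)^{1/3}\eps^{-4/3}\rfloor$; or
\item the averaging update, with
      $N=\lfloor c\sqrt{\log n}/\eps^2\rfloor$.
\end{enumerate}
There is a set of at most $n$ distinct unit vectors in $\mathbb R^4$,
with $\eps<d_*<3\eps$, such that
\begin{equation}\label{eq:failure}
 \min_iv_i^TU<-\eps^2
 \qquad\text{for all }0\leq k\leq N
 \text{ and all }U\in\mathcal C_k(\theta).
\end{equation}
In case \textup{(a)} this holds for every choice of minimizers in
\eqref{eq:transfer}.
\end{theorem}

On such an input no approximate point exists, and no recent hull
contains a separator up to step $N$.

We describe the idea before giving the parameters. Write a vector of
$\mathbb R^4$ as $U=(U^s,U^h,U^\sigma)$, with a planar part
$U^s\in\mathbb R^2$, a height $U^h$, and a last coordinate $U^\sigma$
that brings the input points to unit length. All heights are close to
$\rho=2\eps$, so $W_k^h\approx\rho A_k$ acts as a clock. Groups of
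\emph{guide points}, with decreasing heights and decreasing
multiplicities, take turns in dominating $z_k$. They steer the planar
part along a prescribed path of scale $a$. On each window, one planar
coordinate stays near $-a$. \emph{Blocking points} that have the value
$\eta$ in this coordinate then prevent separation, provided
$\eta a\gtrsim\rho^2$. Short positive excursions between the windows
keep the exponential weights of the blocking points negligible.

The multiplicities require $\log n\gtrsim a^2N^2$. The transfer steps
need about $\eta^{-2}$ iterations to move the planar part off its path.
Taking $\eta\approx N^{-1/2}$ gives $\log n\approx\rho^4N^3$, which is
the source of the exponent $4/3$. For the averaging update, $\eta$ can
be a constant.

\subsection{The prescribed path}
\begin{lemma}\label{lem:path}
There are a constant $K=K(\theta)\geq1$ and a smooth map
$\chi:[0,\infty)\to\mathbb R^2$ such that $\chi$,
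$\phi(\tau)=(\tau\chi(\tau))'$, and $w(\tau)=\int_0^\tau\chi$ have the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The maps $\chi$ and $\phi$ are constant on $[0,1]$. The norms of
      $\chi$, $\phi$, $\tau\chi'$, and $\tau\phi'$ are at most $K$.
      In particular, $\chi$ and $\phi$ are $K$-Lipschitz.
\item $w_r(\tau)\geq\tau-K$ for $r=1,2$ and all $\tau\geq0$.
\item For each $\tau>0$ there is $r\in\{1,2\}$ with $\chi_r=\phi_r=-1$
      throughout $[\theta^2\tau,\tau]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R=3/\theta^2$. Choose a smooth $\beta\geq0$, supported in $[1,2]$,
with integral $4R^2$, and define
\[
 \chi_1(\tau)=-1+\sum_{j=0,2,4,\ldots}\beta(\tau/R^j),\qquad
 \chi_2(\tau)=-1+\sum_{j=1,3,5,\ldots}\beta(\tau/R^j).
\]
The summands are dilates of one function, supported in the disjoint
intervals $[R^j,2R^j]$. This gives (i) for some $K\geq4R$.

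If $\tau\geq2R$, there is $j\geq0$ of each parity with
$2R^j\leq\tau<2R^{j+2}$. Its summand contributes $4R^{j+2}>2\tau$ to the
corresponding $w_r(\tau)$, so $w_r(\tau)\geq\tau$. If $\tau<2R$, then
$w_r(\tau)\geq-\tau\geq\tau-4R$. This proves (ii). Since $\theta^2R>2$,
the interval $[\theta^2\tau,\tau]$ meets at most one of the intervals
$[R^j,2R^j]$, which proves (iii).
\end{proof}

\subsection{The input}
Fix $\delta=1/(300K)$. For $\rho,\eta>0$ and an integer $N\geq1$, put
\[
 \kappa=\frac{\rho^2}{\eta^2},\qquad a=\frac{4\rho^2}\eta,\qquad
 H=\kappa A_N,\qquad\mu=\rho^2H,\qquad
 J=\Bigl\lceil\frac{\log(1/\kappa)}\delta\Bigr\rceil.
\]
Choose $\kappa_0\in(0,1)$, depending only on $\theta$, so that
$64K^2\kappa J\leq\delta$ whenever $\kappa\leq\kappa_0$. Assume
\begin{equation}\label{eq:parameters}
 \eta\leq\delta,\qquad\kappa\leq\kappa_0,\qquad\mu\geq12/\delta^3,
 \qquad\text{and, for the transfer update,}\quad(N+1)\eta^2\leq\delta.
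\end{equation}
We shall use the consequences
\[
 \eta aH=4\mu,\qquad a^2H=16\kappa\mu,\qquad Ka\leq\rho\leq\eta/8.
\]
The rescaled time $\tau_k=A_k/H$ runs from $\tau_{-1}=0$ to
$\tau_N=1/\kappa$. Since $\mu\leq\kappa^2A_N$,
\begin{equation}\label{eq:mesh}
 \tau_k-\tau_{k-1}=\frac{\omega_k}H\leq\frac1{\kappa\sqrt{A_N}}
 \leq\delta\qquad(0\leq k\leq N).
\end{equation}

For $0\leq j\leq J$, define
\begin{gather*}
 t_j=e^{j\delta},\qquad s_j=a\phi(t_j),\qquad
 b_j=\frac3\delta+32K^2\kappa\mu t_j,\\
 h_j=\rho+\rho\sum_{l=j}^{J-1}\frac{b_l}{\mu t_l},\qquad
 m_j=\Bigl\lceil\rho^{-2}\exp\Bigl(4K\mu+\sum_{l=j}^{J-1}b_l\Bigr)
 \Bigr\rceil.
\end{gather*}
The \emph{mirror pair} over $(s,h)\in\mathbb R^2\times\mathbb R$
consists of the unit vectors $(s,h,\pm\sigma)$, where
$\sigma=(1-\norm s^2-h^2)^{1/2}$. The columns of $V$ are
\begin{itemize}
\item the guide points: $m_j$ copies of the mirror pair over
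      $(s_j,h_j)$, for each $j$;
\item the blocking points: one mirror pair over $(\eta,0,\rho)$ and one
      over $(0,\eta,\rho)$.
\end{itemize}
Repeated columns will be made distinct at the end of the proof.

Since $\sum_l1/t_l\leq2/\delta$, we have
$\sum_{l<J}b_l/(\mu t_l)\leq6/(\delta^2\mu)+32K^2\kappa J\leq\delta$.
Hence every column satisfies
\begin{equation}\label{eq:columns}
 \norm s\leq\eta,\qquad\rho\leq h\leq(1+\delta)\rho,\qquad
 1-2\eta^2\leq\sigma\leq1.
\end{equation}
The hull contains $(s_J,\rho,0)$, so $\rho\leq d_*\leq\sqrt2\rho$.
Also, $t_J\leq2/\kappa$ gives
$\sum_{l<J}b_l\leq(3J+64K^2\mu)/\delta$, and
$J\leq1+2\delta^{-1}\log(1/\rho)$. The number $n_0$ of columns therefore
satisfies
\begin{equation}\label{eq:size}
 \log n_0\leq C_0\bigl(\mu+\log(1/\rho)\bigr),
\end{equation}
where $C_0$ depends only on $\theta$.

\subsection{Exponential weights and transfer steps}
The first lemma shows that the clock selects the intended guide points.

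\begin{lemma}[Selection of guide points]\label{lem:weights}
Suppose that $0\leq\tau\leq1/\kappa$ and that $W\in\mathbb R^4$
satisfies
\[
 \norm{W^s-aHw(\tau)}\leq\tfrac12aH\tau,\qquad
 \rho H\tau\leq W^h\leq(1+\delta)\rho H\tau,\qquad|W^\sigma|\leq1.
\]
Let $Z=Vz$, where $z$ is the probability vector proportional to
$(e^{-v_i^TW})_i$. Then $\norm{Z^s-a\phi(\tau)}\leq9K\delta a$.
\end{lemma}
\begin{proof}
The total weight $\pi_j$ of guide group $j$ is proportional to
\[
 2m_j\exp(-s_j^TW^s-h_jW^h)\cosh(\sigma_jW^\sigma).
\]
We have $\norm{W^s}\leq2KaH\tau$ and $\norm{s_{j+1}-s_j}\leq K\delta a$.
Thus, for $j<J$,
\[
 |(s_{j+1}-s_j)^TW^s|\leq32K^2\kappa\mu\delta\tau
 \leq\delta\frac{b_j\tau}{t_j},\qquad
 \frac{b_j\tau}{t_j}\leq(h_j-h_{j+1})W^h
 \leq(1+\delta)\frac{b_j\tau}{t_j}.
\]
The rounding of the multiplicities and the hyperbolic cosines change
$\log(\pi_{j+1}/\pi_j)$ by at most $\log2+\log\cosh1<2$. Consequently,
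\[
 b_j\Bigl((1-\delta)\frac\tau{t_j}-1\Bigr)-2
 \leq\log\frac{\pi_{j+1}}{\pi_j}
 \leq b_j\Bigl((1+2\delta)\frac\tau{t_j}-1\Bigr)+2.
\]
Put $u=\delta^{-1}\log\max\{\tau,1\}\in[0,J]$. Note that
$(1-\delta)e^{4\delta}\geq1+\delta$,
$(1+2\delta)e^{-4\delta}\leq1-\delta$, and $\delta b_j\geq3$. The
displayed logarithm is therefore at least $1$ for $j\leq u-4$ and at
most $-1$ for $j\geq u+4$. Since all weights are at most one,
$\pi_j\leq e^{5-|j-u|}$. The function $xe^{-x}$ is unimodal on
$[0,\infty)$, with integral $1$ and maximum $1/e$, so
\[
 \sum_j\pi_j|j-u|\leq5+\sum_j(|j-u|-5)_+\,e^{5-|j-u|}
 \leq5+2(1+1/e)<8.
\]
Lemma~\ref{lem:path}(i) gives
$\norm{s_j-a\phi(\tau)}\leq K\delta a|j-u|$. The guide points thus
contribute at most $8K\delta a$ to the error.

The blocking pairs have the same height as group $J$. Comparison with
that group bounds the weight of blocking pair $r$ by
$2m_J^{-1}\exp(s_J^TW^s-\eta W^s_r)$. Here
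\[
 s_J^TW^s\leq32K^2\kappa\mu\tau\leq2\mu\tau,\qquad
 \eta W^s_r\geq4\mu\bigl(w_r(\tau)-\tau/2\bigr)\geq2\mu\tau-4K\mu,
\]
by Lemma~\ref{lem:path}(ii). The two pairs therefore have total weight
at most $4\rho^2$. They contribute at most
$4\rho^2\cdot2\eta=2\eta^2a\leq K\delta a$ to the error.
\end{proof}

A transfer step can break the symmetry within mirror pairs. The next
lemma shows that the step is short and keeps the last coordinate small.
Put $\nu=13K\rho^2$.

\begin{lemma}[Control of a transfer]\label{lem:control}
If $\norm{X_k^s}\leq2Ka$ and $|X_k^\sigma|\leq12\nu$, then every
minimizer in \eqref{eq:transfer} satisfies $D_k\leq13\nu$ and
$|Y_k^\sigma|\leq3\nu$.
\end{lemma}
\begin{proof}
Drop the index $k$. By symmetry, assume $\xi=X^\sigma\geq0$. Call a
column upper or lower according to the sign of its last coordinate. By
\eqref{eq:columns}, the score $g_i=v_i^TX$ differs from $\xi$ for an
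upper column, and from $-\xi$ for a lower column, by at most
\[
 2K\eta a+4\rho^2+24\eta^2\nu\leq\nu.
\]
The step moves total weight $D/2$, so Lemma~\ref{lem:step} gives
$D^2\leq D(\xi+\nu)$. Hence $D\leq\xi+\nu\leq13\nu$. If $\xi\leq\nu$,
then $|Y^\sigma|\leq\xi+D\leq3\nu$.

Suppose $\xi>\nu$. Every upper score then exceeds every lower score.
Since $\xi>0$, the upper columns have total weight more than $1/3>D$ in
$x$. Some upper column $i$ therefore has $y_i>0$. No lower column loses
weight in the step. Otherwise, returning a little weight to it from
column $i$ would decrease the linear term in \eqref{eq:transfer} without
increasing $D$. No upper column gains weight either, because its gain
could be moved to a lower column with the same effect. Thus
$Y^\sigma=\xi-\bar\sigma D$ for some $\bar\sigma\in[1-2\eta^2,1]$.

Moving a further small weight $t$ from column $i$ to a lower column
changes the objective by at most $2t(D-\xi+\nu)+2t^2$. Optimality forces
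$D\geq\xi-\nu$. It follows that
$|Y^\sigma|\leq|\xi-D|+2\eta^2D\leq\nu+26\eta^2\nu\leq3\nu$.
\end{proof}

\subsection{The trajectory and the lower bounds}
\begin{proposition}[The iterates follow the path]\label{prop:track}
Under \eqref{eq:parameters}, for either update and $0\leq k\leq N$,
\begin{equation}\label{eq:track}
 \norm{X_k^s-a\chi(\tau_k)}\leq\frac a4,\qquad
 \norm{Y_k^s-a\chi(\tau_k)}\leq\frac a4,\qquad
 \norm{Z_k^s-a\phi(\tau_k)}\leq9K\delta a.
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $k$. Lemma~\ref{lem:weights}, with $W=0$ and
$\tau=0$, gives the bound on $Z_k^s$ for $k=-1$. Under the averaging
update, mirror images always have equal weights, so all last coordinates
of the iterates vanish. Under the transfer update, we add the assertions
\begin{equation}\label{eq:extra}
 |W_k^\sigma|\leq9\nu\omega_k,\qquad|Y_k^\sigma|\leq3\nu,\qquad
 D_k\leq13\nu
\end{equation}
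to the induction. In that case
$9\nu\omega_N\leq59K\kappa(N+1)\eta^2\leq1$. Assume all assertions for
indices below $k$.

\emph{The planar part of $X_k$.} Unrolling \eqref{eq:method} gives
\begin{equation}\label{eq:unroll}
 A_kX_k=
 \begin{cases}
 \sum_{i=0}^k\omega_iZ_{i-1}+\sum_{i=0}^{k-1}A_i(Y_i-X_i)
   &\text{(transfer)},\\[2pt]
 \sum_{i=0}^{k-1}\omega_iZ_i+\omega_kZ_{k-1}&\text{(averaging)}.
 \end{cases}
\end{equation}
By \eqref{eq:mesh}, the planar part of the vector multiplying $\omega_i$
is within $10K\delta a$ of $a\phi(\tau)$ for all
$\tau\in[\tau_{i-1},\tau_i]$. Moreover,
$\omega_i=H(\tau_i-\tau_{i-1})$ and
$H\int_0^{\tau_k}\phi=A_k\chi(\tau_k)$. After division by $A_k$, the
terms in $Z$ therefore have planar part within $10K\delta a$ of
$a\chi(\tau_k)$. By \eqref{eq:columns} and \eqref{eq:extra}, the
transfer terms add at most
\[
 13(N+1)\eta\nu=\tfrac{169}4K(N+1)\eta^2a\leq43K\delta a.
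\]
Since $53K\delta<1/4$, the bound on $X_k^s$ follows.

\emph{The last coordinate under the transfer update.} At $k=0$ we have
$X_0^\sigma=W_0^\sigma=0$. Let $k\geq1$. A mirror pair with total weight
$\pi$ in $z_{k-1}$ contributes
$-\pi\sigma\tanh(\sigma W_{k-1}^\sigma)$ to $Z_{k-1}^\sigma$. Since
$|W_{k-1}^\sigma|\leq1$, we obtain
$Z_{k-1}^\sigma=-\lambda W_{k-1}^\sigma$ for some $\lambda\in[1/2,1]$.
By \eqref{eq:momentum},
\[
 W_k^\sigma-W_{k-1}^\sigma=\omega_kX_k^\sigma
 =\frac{k+1}{k+2}
 \bigl(\omega_{k-1}Y_{k-1}^\sigma-\lambda W_{k-1}^\sigma\bigr).
\]
Hence $|X_k^\sigma|\leq12\nu$ and
$|W_k^\sigma|\leq\frac23|W_{k-1}^\sigma|+3\nu\omega_{k-1}
\leq9\nu\omega_k$. For $k=0$ and $k\geq1$ alike,
Lemma~\ref{lem:control} supplies the rest of \eqref{eq:extra}.

\emph{The planar parts of $Z_k$ and $Y_k$.} For $0\leq i\leq k$, the
vector $X_i^s$ is within $a/4+K\delta a\leq a/2$ of $a\chi(\tau)$ on
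$[\tau_{i-1},\tau_i]$. Summation gives
$\norm{W_k^s-aHw(\tau_k)}\leq aH\tau_k/2$. The height hypothesis of
Lemma~\ref{lem:weights} follows from \eqref{eq:columns}, and
$|W_k^\sigma|\leq1$. That lemma proves the bound on $Z_k^s$. Finally,
$A_kY_k$ is given by \eqref{eq:unroll} with the transfer sum extended to
$i=k$ in the first line, and with $\omega_kZ_k$ in place of
$\omega_kZ_{k-1}$ in the second. The estimate used for $X_k^s$ now
applies to $Y_k^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\rho=2\eps$ and $C=2C_0$. In case (a), take
$\eta^2=\delta/(N+1)$. For $N\geq1$, the hypothesis $L\leq\eps^{-2}$ and
the definition of $N$ give
\[
 \kappa=\frac{4\eps^2(N+1)}\delta\leq\frac{8c}\delta,\qquad
 \mu=\frac{4\eps^4(N+1)^2(N+2)}\delta
 \in\Bigl[\frac{4c^3L}\delta,\frac{48c^3L}\delta\Bigr].
\]
In case (b), take $\eta=\delta$. Then
\[
 \kappa=\frac{4\eps^2}{\delta^2},\qquad
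 \mu=\frac{4\eps^4(N+1)(N+2)}{\delta^2}
 \in\Bigl[\frac{4c^2L}{\delta^2},\frac{24c^2L}{\delta^2}\Bigr].
\]
Fix $c$ so small that $8c/\delta\leq\kappa_0$ and $C_0\mu\leq L/2$ in
both cases. Since $L\geq C\log(1/\eps)$, a sufficiently small $\eps_0$
ensures $N\geq1$ and all of \eqref{eq:parameters}. By \eqref{eq:size},
$n_0\leq n$. Also $2\eps\leq d_*\leq2\sqrt2\,\eps$.

Fix $k\leq N$, and choose $r$ by Lemma~\ref{lem:path}(iii) with
$\tau=\tau_k$. If $\theta k\leq i\leq k$, then $A_i\geq\theta^2A_k$. By
Proposition~\ref{prop:track}, planar coordinate $r$ of each of
$X_i,Y_i,Z_i$ is at most $-3a/4$. The same is then true of every
$U\in\mathcal C_k(\theta)$. The two points of blocking pair $r$ have
average score
\[
 \eta U^s_r+\rho U^h\leq-3\rho^2+(1+\delta)\rho^2\leq-4\eps^2.
\]
Thus $\min_iv_i^TU\leq-4\eps^2$, for every choice of minimizers.

It remains to make the columns distinct. Take matrices $V^{(l)}\to V$
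with $n_0$ distinct unit columns. Their distances $d_*$ lie in
$(\eps,3\eps)$ for large $l$. Suppose that infinitely many of them admit
a run violating \eqref{eq:failure}. Pass to a subsequence along which
the violating index $k$ is constant, and all iterates up to step $N$ and
the convex coefficients of $U$ converge. The updates \eqref{eq:method}
and \eqref{eq:averaging} are continuous, and a limit of minimizers in
\eqref{eq:transfer} is a minimizer. The limit is therefore a run on $V$
with a point $U\in\mathcal C_k(\theta)$ satisfying
$\min_iv_i^TU\geq-\eps^2$. This contradicts the preceding paragraph, so
$V^{(l)}$ has the required properties for large $l$.
\end{proof}

On these inputs $\gap(Y_k)>2\eps^2$ for all $0\leq k\leq N$. The two gap
estimates in Theorem~\ref{thm:upper} are therefore also sharp up to
constant factors in this range of parameters.

\section{Sharpness of the bound for NWP and the hybrid}
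\label{sec:hybrid}
Put $b(\zeta)=\sum_iv_ie^{-v_i^T\zeta}/\sum_ie^{-v_i^T\zeta}$. Starting
from $\zeta_0=r_0=0$, NWP computes
\[
 \zeta_{k+1}=\zeta_k+r_k+b(\zeta_k),\qquad r_{k+1}=r_k+b(\zeta_k+r_k),
\]
and offers the candidate $r_k/k$. The hybrid interleaves this sequence,
without altering it, with blocks of $B$ STA steps and with Wolfe
corrections. We use the following facts from
\cite[Theorem~4.2, Section~6.2, and Theorem~6.2]{Kalantari2026}. Both
methods perform at most $Q=\lceil\sqrt{2L}/\eps\rceil$ NWP updates. The
STA steps and corrections of the hybrid select fewer than
$2(1/\eps+Q+2B)$ input points. An approximate point returned by the
hybrid lies in the convex hull of these points, the starting point, and
the NWP candidates computed so far.

The example below combines a slow NWP sequence with the usual sparsity
bound for methods that add one vertex at a time \cite{Jaggi2013}.

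\begin{theorem}[The leading constant]\label{thm:hybrid}
Fix $B$, and let $\eps\to0$ with $\log n/\log(1/\eps)\to\infty$ and
$\eps^2\log n\to0$. There are sets of $n$ distinct unit vectors in
dimension $O(\sqrt{\log n}/\eps)$, with the origin in their convex hull,
on which both NWP and the hybrid started at the centroid perform at
least $(1-o(1))\sqrt{2\log n}/\eps$ NWP updates.
\end{theorem}
\begin{proof}
Put $M=4\lceil1/\eps+Q+2B\rceil$ and $E=\log((n-M)/M)$. Then
$M=o(\eps^{-2})$ and $E=(1-o(1))L$. In $\mathbb R^M$, take $n-M$ copies
of a unit vector $u_0$, and the unit vertices $u_1,\ldots,u_M$ of a
regular simplex centered at zero in $u_0^\perp$. The origin lies in the
hull, so both methods must return an approximate point.

Since $b(tu_0)=u_0/(1+e^{t-E})$, the vectors $\zeta_k$ and $r_k$ are
nonnegative multiples of $u_0$. Identify them with scalars. Then
$r_k\leq k$ and $\zeta_k\leq k(k+1)/2$. For
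$k<k_0:=\lfloor\sqrt{2E}\rfloor-1$ this gives
$\zeta_k+r_k-E\leq k-k_0$, and hence $r_{k+1}-r_k\geq1-e^{k-k_0}$. As
$r_k$ is increasing, $r_k\geq\min\{k,k_0\}-3/5$ for every $k$. After $k$
updates, the centroid and all candidates are therefore multiples of
$u_0$ with coefficient at least
\[
 \gamma_k=\min\{2/5,(\sqrt{2E}-3)/k\},\qquad\gamma_0=2/5.
\]

If $\alpha\in\mathbb R^M$ is nonnegative, with sum $t$ and at most $M/2$
nonzero entries, then
\[
 \Bigl\lVert\sum_{i=1}^M\alpha_iu_i\Bigr\rVert^2
 =\frac{M\norm\alpha^2-t^2}{M-1}\geq\frac{t^2}M.
\]
Fewer than $M/2$ input points are ever selected. A point returned after
$k$ NWP updates thus has squared norm at least
\[
 \min_{0\leq t\leq1}\bigl\{(1-t)^2\gamma_k^2+t^2/M\bigr\}
 =(\gamma_k^{-2}+M)^{-1}.
\]
Termination requires $\gamma_k\leq(1+o(1))\eps$, which is the claimed
bound on $k$.

Finally, replace the copies of $u_0$ by distinct unit vectors so close
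to it that the input points, the centroid, and the first $Q$ candidates
move by at most $\eps^2$. The origin stays in the hull, and the last
step holds with $\eps+\eps^2$ in place of $\eps$.
\end{proof}

\section{Conclusions and practical guidance}
\label{sec:conclusions}
Table~\ref{tab:bounds} collects the bounds in a range of parameters
where all of them apply.

\begin{table}[htbp]
\centering\small
\caption{Worst-case iterations for approximation or separation, over
inputs of at most $n$ points in any dimension, for fixed $\theta$ and
$B$ and $\log(1/\eps)\ll\log n\ll\eps^{-2}$. The last row counts NWP
updates.}
\label{tab:bounds}
\begin{tabular}{lll}
\toprule
Method & Directions tested & Iterations\\
\midrule
STA \cite{Kalantari2026} & Current point & $\Theta(\eps^{-2})$\\
Nesterov, transfer update & $Y_k$, or all of $\mathcal C_k(\theta)$
 & $\Theta((\log n)^{1/3}\eps^{-4/3})$\\
Nesterov, averaging update & $Y_k$, or all of $\mathcal C_k(\theta)$
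 & $\Theta(\sqrt{\log n}/\eps^2)$\\
Nesterov, either update & $W_k$ & $O(\sqrt{\log n}/\eps)$\\
NWP and hybrid & As in \cite{Kalantari2026}
 & $(1+o(1))\sqrt{2\log n}/\eps$\\
\bottomrule
\end{tabular}
\end{table}

An implementation of entropic acceleration should test $W_k$. Its scores
are already computed in \eqref{eq:method}, so the test needs no further
matrix product. Theorem~\ref{thm:lower} shows that the guarantee is lost
if the test discards any fixed initial fraction of the iterates, however
the remaining ones are weighted. When only recent iterates are tested,
the transfer step lowers the worst-case exponent from $2$ to $4/3$.

The slow inputs have many tightly clustered points, and the constant $C$
is large. They establish worst-case orders and do not predict behavior
on benchmark data. The worst-case exponent for a fixed number of points,
and for dimensions two and three, is not determined here.

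\appendix
\section{Proof of the estimate with remainders}
\label{app:estimate}
We prove Lemma~\ref{lem:estimate} by the estimate-function argument of
\cite{Nesterov2005}, in the setting of
\cite[Appendix~A.1]{Kalantari2026}.

Let $\widehat y=x_k+(\omega_k/A_k)(z_k-z_{k-1})$, which is the point
\eqref{eq:averaging} and lies in $\Delta_n$. Since
$\norm{Vh}\leq\norm h_1$, either update satisfies
\[
 f(y_k)-f(x_k)\leq g_k^T(\widehat y-x_k)
 +\tfrac12\norm{\widehat y-x_k}_1^2.
\]
Multiply by $A_k$, and use $\omega_k^2\leq A_k$ and Pinsker's inequality
$\KL(x,z)\geq\frac12\norm{x-z}_1^2$. The result is
$\Gamma_k\geq\Lambda_k$.

Define the affine functions
\[
 \ell_k(x)=X_k^TVx-\tfrac12\norm{X_k}^2=f(x)-\tfrac12\norm{Vx-X_k}^2,
\]
and put $\Psi_k(x)=\KL(x,\mathbf1/n)+\sum_{i=0}^k\omega_i\ell_i(x)$. The
entropy term lies in $[0,L]$. The formula for $z_k$ shows that
$\Psi_k(x)=\psi_k+\KL(x,z_k)$ on $\Delta_n$, where $\psi_k$ is the
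minimum of $\Psi_k$ and $\psi_{-1}=0$. Therefore
\[
 \psi_k-\psi_{k-1}=\KL(z_k,z_{k-1})+\omega_k\ell_k(z_k)
 =\omega_k\ell_k(z_{k-1})-\Lambda_k.
\]
Since $\ell_k$ is affine, the formula for $x_k$ gives
\[
 \omega_k\ell_k(z_{k-1})=A_kf(x_k)-A_{k-1}f(y_{k-1})
 +\tfrac12A_{k-1}\norm{X_k-Y_{k-1}}^2.
\]
Summing over $k$, we obtain
\begin{equation}\label{eq:psi}
 \psi_N=A_Nf(y_N)+\sum_{k=0}^N\Bigl[\Gamma_k-\Lambda_k
 +\tfrac12A_{k-1}\norm{X_k-Y_{k-1}}^2\Bigr].
\end{equation}

Choose $x_*\in\Delta_n$ with $Vx_*=p_*$. Then
\[
 \psi_N\leq\Psi_N(x_*)\leq L+A_Nf(x_*)
 -\tfrac12\sum_{k=0}^N\omega_k\norm{\widetilde X_k}^2.
\]
Together with \eqref{eq:psi} and
$f(y_N)-f(x_*)\geq\frac12\norm{\widetilde Y_N}^2$, this proves
\eqref{eq:energy}. The inequality $\Psi_N(z_N)\leq\Psi_N(x_*)$ gives
$W_N^T\widetilde Z_N\leq L$. Finally, evaluating $\Psi_N$ at the $i$th
vertex of $\Delta_n$ gives $A_Nf(y_N)\leq\psi_N\leq L+v_i^TW_N$, which
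completes \eqref{eq:dual}.\qed

\end{document}
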